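# The Leaves Remember the Root: A Reconstruction Threshold for Model Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Displacement probing reads a fine-tuned model relative to its pretrained root, and substitutes a learned reference when that root is withheld. Existing methods that recover the root itself require low-rank updates. We determine when *fully* fine-tuned models identify their root, for generic training of an MLP block by SGD or Adam at any learning rate. Two leaves that have seen $n_1$ and $n_2$ unknown examples identify their root once the block has more than $n_1+n_2$ neurons, and this bound is sharp. For an arbitrary Model Tree we define a combinatorial **load** $\rho$. At width at least $\rho+1$, the true tree is the unique explanation of the released weights with the fewest examples. Its topology, its edge directions and all its hidden checkpoints are therefore determined. At width below $\rho$, a continuum of explanations exists. A second quantity, the **memory**, counts exactly how many degrees of freedom of the root remain open. On a $b$-ary tree with $n$ examples per run, the threshold is $nb/(b-1)$, whatever the number of generations. These are identifiability results, and we give no efficient algorithm.

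## 1 Introduction

Public checkpoints form *Model Trees*, families of models that descend from one pretrained root (Horwitz et al., 2025a). Shin et al. (2026) showed that the attributes of a leaf become much easier to predict once this root is subtracted. Since the root may be unavailable, they also propose a substitute, learned from the mean of the leaves. Their analysis is first order in the learning rate, and they list adaptive optimizers and multi-stage training as open.

This leaves a basic question: *do the leaves determine the true reference?* The answer matters beyond probing. It decides whether weights can settle a dispute about lineage, and whether releasing fine-tuned models discloses a private base model. For low-rank adapters, the root can be recovered by exploiting the rank of the updates (Horwitz et al., 2024). Under full fine-tuning that constraint is absent.

We use a different constraint. Within an MLP block, a training run applies *the same map to every neuron*. Two related checkpoints therefore provide one sample of an unknown map per neuron. We show that enough samples determine this map, and that the map factors into optimizer steps in only one way. The factorization passes through the common ancestor.

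The paper makes three contributions:

- We locate, to within one neuron, the width at which released checkpoints determine an arbitrary Model Tree (Theorem 1). The data, the topology and the optimizer settings are all unknown.
- We give the corresponding threshold for the root alone, and the exact dimension of the ambiguity below it (Theorem 2).
- We show that branching can preserve the root through any number of generations. Just below the threshold, a bounded number of generations removes every local constraint on it (Corollary 2).

## 2 Related Work

### 2.1 Weight-Space Learning

ProbeX (Horwitz et al., 2025a), MVProbe (Heo et al., 2026) and DSProbe (Shin et al., 2026) predict attributes from the responses of one layer. Sarangi et al. (2026) prove that finitely many probes identify the function computed by an analytic network. We ask what the observed weights identify about checkpoints that were never observed.

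### 2.2 Root and Lineage Recovery

The closest work is Spectral DeTuning (Horwitz et al., 2024), which recovers a root from several LoRA models. Block et al. (2024) prove uniqueness of the shared weights in a linear model with low-rank adaptations. Horwitz et al. (2025b), Ogawa et al. (2026) and Li et al. (2026) infer relations among observed checkpoints. We know of no earlier theorem that identifies hidden ancestors under full fine-tuning.

Data reconstruction has been analyzed for a single gradient (Wang et al., 2023), for infinitely wide networks (Loo et al., 2024), and for random features (Iurada et al., 2025). Forging of gradient steps is studied by Thudi et al. (2022) and Baluta et al. (2023). These results take the starting weights as given. Sweeney (2026) detects the order of two updates through their commutator.

### 2.3 Generic Identifiability

Two ideas in our proof have precedents in other fields. In tensor decomposition, a Jacobian condition with some slack implies uniqueness (Casarotti and Mella, 2023), and our spare neuron plays a similar role. In rigidity theory, generic ranks are computed by specializing parameters along a matroid partition (Whiteley, 1988), as we do in Lemma 2. Our threshold for deep trees is a noiseless counterpart of the reconstruction threshold for broadcasting on trees (Evans et al., 2000).

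## 3 Background

### 3.1 Fine-Tuning a Single Block

We examine one block of an otherwise arbitrary network,
$$x\mapsto\sum_{j=1}^m a_j\,\sigma(\langle w_j,x\rangle),\qquad w_j\in\mathbb R^d,\quad a_j\in\mathbb R^k,\quad k\ge2 .$$
Its *neurons* are $u_j=(w_j,a_j)\in\mathbb R^D$, where $D=d+k$. The activation $\sigma$ is real analytic on $\mathbb R$ and is not a polynomial. GELU, SiLU, softplus and tanh all qualify.

Inputs lie on a connected analytic submanifold $\mathcal X\subseteq\mathbb R^d$ of positive dimension that is contained in no coordinate hyperplane. The main case is $\mathcal X=\mathbb R^d$. A sphere models normalized inputs, and $\mathbb R^{d-1}\times\{1\}$ models biases.

An *example* is a pair $z=(x,\delta)\in\mathcal X\times\mathbb R^k$. Here $x$ is the input to the block, and the *error* $\delta$ is the negative gradient of the batch loss at the block's output. The example contributes
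$$V(u,z)=\nabla_u\big[\langle a,\delta\rangle\sigma(\langle w,x\rangle)\big]=\big(\langle a,\delta\rangle\,\sigma'(\langle w,x\rangle)\,x,\ \ \sigma(\langle w,x\rangle)\,\delta\big)$$
to the negative gradient of neuron $u$. If $\sigma$ is even or odd, then $(x,\delta)\mapsto(-x,\pm\delta)$, with the matching sign, preserves $V$. We call this the *sign symmetry*.

### 3.2 Optimizers

A *run* uses nonempty batches $B_1,B_2,\dots$. Write $u^{(t)}$ for a neuron after step $t$, and let $g_t=\sum_{i\in B_t}V(u^{(t-1)},z_i)$. The run follows one of two coordinatewise rules:
$$\text{SGD: } u^{(t)}=u^{(t-1)}+\eta_tg_t,\qquad \text{Adam: } u^{(t)}=u^{(t-1)}+\frac{\sum_{s\le t}\alpha_{ts}g_s}{\sqrt{\epsilon+\sum_{s\le t}\beta_{ts}g_s^2}} .\tag{1}$$
All coefficients are nonnegative, and $\eta_t,\alpha_{tt},\beta_{tt},\epsilon>0$. They come from a fixed countable set, such as the rationals, and need not be small. The second rule covers any schedule and bias correction, as well as RMSProp and AdaGrad. Following Défossez et al. (2022), we place $\epsilon$ inside the square root.

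### 3.3 Model Trees with Hidden Checkpoints

A *shape* consists of the following data.

- A finite tree with root $o$ and edge set $E$. Vertices are checkpoints, and edges are optimizer steps.
- A batch size $n_v\ge1$ for the edge into each $v\ne o$. We write $n(S)$ for the number of examples on $S\subseteq E$, and $N=n(E)$.
- A labelled set $R$ of at least two *released* vertices. It contains every leaf, and its last common ancestor is $o$. The other vertices are *hidden*.
- *Optimizer settings*: a division of the edges into directed runs, and a rule (1) for each run. The optimizer restarts at every released or branching vertex, and may restart elsewhere.

A *Model Tree* is a shape together with root weights $\theta\in(\mathbb R^D)^m$ and examples $H\in\mathcal H=(\mathcal X\times\mathbb R^k)^N$. An observer sees the weights of the block at the vertices of $R$. A *competitor* is any Model Tree, of any shape, with the same released weights. Its examples are unrestricted and may be chosen adversarially.

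## 4 Motivation

**Can a first-order analysis locate the root?** To first order in the errors, the difference between two leaves is a sum of terms $\pm V(u,z_i)$, up to positive factors. The sign records the branch on which $z_i$ was used. However, $-V(u,(x,\delta))=V(u,(x,-\delta))$, so an example can be moved from one branch to the other without changing the sum. At this order, two siblings look exactly like a parent and its child. The position of the root must be read from the nonlinear terms.

**Is counting parameters enough?** Suppose $\mathcal X=\mathbb R^d$. Two leaves supply $2mD$ numbers, while the root and the examples contain $(m+n_1+n_2)D$ unknowns. This suggests the threshold $m=n_1+n_2$. A count can at best show that solutions are isolated, and uniqueness does fail at that width (Corollary 1). In a larger tree the total count also misleads, because one long run can be undetermined while the other runs have equations to spare.

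## 5 Method

### 5.1 Load and Memory

For $S\subseteq E$, let $q(S)$ be the number of components that contain a released vertex after the edges of $S$ are deleted. If $S\neq\emptyset$, then $q(S)\ge2$. The *load* of a shape is
$$\rho=\max_{\emptyset\ne S\subseteq E}\frac{n(S)}{q(S)-1}.$$
For $M>0$, the *memory* of a vertex is defined from the leaves upward:
$$\mu_M(v)=\begin{cases}M,&v\in R,\\[2pt] \min\Big\{M,\ \sum_{v'\text{ child of }v}\big(\mu_M(v')-n_{v'}\big)_+\Big\},&v\notin R.\end{cases}\tag{2}$$
Informally, each example erases one neuron's worth of information, and information from different children adds up.

### 5.2 One Map for All Neurons

For fixed $H$, the neurons evolve separately. Let $\Phi_v(u,H)$ be the value at $v$ of a neuron that starts at $u$. This map is analytic, and (1) gives
$$\Phi_v(u,H)=u+\sum_i\gamma_{vi}V(u,z_i)+O(|\delta|^2),\tag{3}$$
where $|\delta|$ is the norm of all the errors. The constant $\gamma_{vi}$ is positive if example $i$ lies on the path from $o$ to $v$, and is zero otherwise. Because the optimizer restarts, it has a common value $\gamma_i$ at all released vertices below that example.

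At width $M$, the observation is
$$\Psi_M(u_1,\dots,u_M,H)=\big(\Phi_v(u_j,H)\big)_{v\in R,\ j\le M}.$$
We use (3) to show that certain analytic functions are not identically zero. The resulting conclusions hold at all error scales.

### 5.3 Removing the Last Step

The argument has three parts. First, a matroid computation shows that $d\Psi_M$ is generically injective for $M\ge\rho$. Second, one spare neuron forces any competitor to agree with the true tree on an open set of neurons. Third, we undo training one step at a time. The last batch can be recognized because it is the only batch whose errors in one output coordinate have not yet influenced the other output coordinates. Varying these errors then reveals the previous checkpoint.

## 6 Results

### 6.1 Main Results

**Theorem 1 (Reconstruction of a Model Tree).** Fix a shape with $N$ examples and load $\rho$.

1. Let $m\ge\rho+1$. For almost every $(\theta,H)$, every competitor with at most $N$ examples has the same labelled rooted tree, the same batch sizes, and the same weights at every vertex. If it also has the same optimizer settings, then it has the same examples, up to order within batches and the sign symmetry.
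2. Let $m<\rho$ and $\mathcal X=\mathbb R^d$. For almost every $(\theta,H)$, the competitors of the same shape contain a manifold of positive dimension.

The observer need not know $N$, since by part 1 the true tree is the competitor with the fewest examples. Some bound on competitors is unavoidable, because steps with zero error can be inserted anywhere.

The root can be identifiable even when other parts of the tree are not.

**Theorem 2 (Reconstruction of the Root).** Fix a shape. The following hold for almost every $(\theta,H)$.

1. If $m\ge2$ and $\mu_{m-1}(o)=m-1$, then every competitor with the same labelled rooted tree and batch sizes has root weights $\theta$.
2. If $\mathcal X=\mathbb R^d$, then the competitors of the same shape in a suitable neighborhood of $(\theta,H)$ have roots that form a manifold of dimension exactly
$$\big(m-\mu_m(o)\big)\,D .$$

By induction in (2), $\mu_M(o)/M$ is nondecreasing in $M$. For $\mathcal X=\mathbb R^d$, each theorem therefore leaves uniqueness undecided at only one width. The proofs are in Appendices A–C, and the results below are proved in Appendix D.

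### 6.2 Two Leaves and Stars

**Corollary 1 (Two Leaves).** Let two runs with $n_1$ and $n_2$ examples start from a hidden root. The conclusion of Theorem 1(1) holds if $m\ge n_1+n_2+1$. If $m=n_1+n_2$ and $\mathcal X=\mathbb R^d$, it fails on a nonempty open set of $(\theta,H)$. On that set, the second leaf can also be obtained by fine-tuning the first on $n_1+n_2$ examples.

At the common width $m=4d$, each run may use $2d-1$ examples, so both displacements may have full rank.

For a hidden root with runs of $n_1,\dots,n_L$ examples, (2) becomes
$$\mu_M(o)=\min\Big\{M,\ \sum_{\ell=1}^L(M-n_\ell)_+\Big\}.$$
Sufficiently many leaves thus determine the root if each has seen at most $m-2$ examples. When $\mathcal X=\mathbb R^d$, leaves that have each seen at least $m$ examples place no local constraint on the root, however many are released.

### 6.3 Deep Trees

**Corollary 2 (Branching Threshold).** Starting from the root, let every model be fine-tuned into $b\ge2$ children by runs of $n$ examples, for $h\ge1$ generations. Release only the last generation. Then, for every $h$,
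$$\rho=\frac{nb}{b-1}.$$
If $m\ge\rho+1$, the conclusion of Theorem 1(1) holds. If $m<\rho$, then
$$\mu_m(o)=\big(\rho-b^h(\rho-m)\big)_+ .$$

Above the threshold, each leaf has seen $hn$ examples, which may be arbitrarily many more than $m$. The family still determines the root. Below the threshold, with $\mathcal X=\mathbb R^d$, the compatible roots fill an open set as soon as $b^h\ge\rho/(\rho-m)$.

### 6.4 Perturbed Weights

**Corollary 3 (Stability).** Let $m\ge\rho+1$. Fix finitely many shapes with at most $N$ examples, and a compact set of parameters for each. For almost every $(\theta,H)$ there is $C<\infty$ with the following property: if one of these Model Trees matches the released weights within $\varepsilon$, then its root is within $C\varepsilon$ of $\theta$.

### 6.5 When Training Is Generic

In actual training, the examples seen by a block depend on the weights. The theorems hold with probability one whenever the pair $(\theta,H)$ has a joint density.

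**Proposition 1.** Let $\mathcal X=\mathbb R^d$. The pair $(\theta,H)$ has a density in each of the following settings.

1. The block is the whole network, the loss is the squared error, and the root, inputs and targets have a joint density. In this setting every $H$ is produced by some choice of data.
2. The network consists of three trained residual blocks $x\mapsto x+\sum_ja_j\sigma(\langle w_j,x\rangle)$, and we examine the middle one. The outer blocks have width at least $N$, and the full root has a density. The $N$ inputs are fixed, nonzero and distinct up to sign. Each has a fixed nonconstant analytic loss. All learning rates carry a common factor $\kappa>0$ that avoids a certain countable set.

In the first setting, both directions of the theorems are statements about genuine training runs. The second setting includes cross-entropy with hard labels and a fixed head.

## 7 Discussion

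The two references of Shin et al. (2026) fit two regimes. When the runs are short relative to the width, the pretrained root is a function of the leaves, and withholding it offers no information-theoretic protection. When the runs are long, the update rule and the weights of one block leave the root undetermined. A reference must then be selected with other information, such as a statistical prior or a prediction objective.

The threshold is the same for SGD and Adam, for every schedule, and for every admissible activation. It depends only on how the examples are distributed over the tree.

## 8 Conclusion

We determined, to within one neuron, when released checkpoints identify their hidden ancestors under full fine-tuning. The results cover adaptive optimizers, large learning rates and multi-stage training.

The analysis has limitations. It gives no efficient algorithm and no bound on the constant in Corollary 3. Every input to the block counts as an example, including each token and each repeated pass, so many practical runs fall on the negative side of the threshold. The examples must be generic, which excludes exactly repeated block inputs. We do not cover ReLU, heavy-ball momentum, weight decay, or Adam with $\epsilon$ outside the square root. Finally, the negative results concern one block with unrestricted examples, and constraints shared across blocks or epochs could raise the tolerable run length.

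## AI Use Statement

This paper, including its proofs, was written by a language model.

## Ethics Statement

The results show that fine-tuned models can, in principle, disclose a private ancestor and the inputs to a block. We provide no practical attack.

## Appendix A. Preliminaries

A property is *generic* if it holds on an open set of full measure. A nonzero analytic function on a connected manifold is generically nonzero. Hence an analytic map, or a matrix with analytic entries, generically attains its maximal rank. We also use that finitely many functions are linearly independent exactly when some square matrix of their values is invertible.

### A.1 Ridge Functions

Call $x_1,\dots,x_n$ *separated* if they are nonzero and distinct up to sign. Generic points of $\mathcal X$ are separated.

**Lemma 1.** Let $x_1,\dots,x_n$ be separated.

(a) The $n(d+1)$ functions $\sigma(\langle w,x_i\rangle)$ and $w_\nu\sigma'(\langle w,x_i\rangle)$ of $w\in\mathbb R^d$ are linearly independent. In particular, so are the functions $\sigma'(\langle w,x_i\rangle)$.

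(b) Suppose $\hat x\ne0$ and $\sigma(\langle w,\hat x\rangle)$ lies in the span of the $\sigma(\langle w,x_i\rangle)$. Then $\hat x=\pm x_i$ for some $i$, and the minus sign requires $\sigma$ to be even or odd.

(c) There are vectors $w_1,\dots,w_n$ such that $[\sigma(\langle w_j,x_i\rangle)]_{j,i}$ is invertible, and such that
$$J=\big[\partial_zV\big((w_j,a),(x_i,\delta_i)\big)\big]_{j,i}\in\mathbb R^{nD\times nD}$$
is invertible whenever $\langle a,\delta_i\rangle\ne0$ for all $i$. Here $\partial_z$ is taken in $\mathbb R^D$.

*Proof.* For generic $\omega\in\mathbb R^d$, the numbers $\tau_i=\langle\omega,x_i\rangle$ have distinct nonzero absolute values. Suppose $\sum_i(A_i+rA'_i)\tau_i^r=0$ for infinitely many integers $r\ge0$. Then all $A_i$ and $A_i'$ vanish, since otherwise the largest $|\tau_i|$ present would dominate. Infinitely many Taylor coefficients of $\sigma$ at zero are nonzero. Comparing coefficients therefore shows that the $2n$ functions
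$$s\mapsto\sigma(s\tau_i),\qquad s\mapsto s\,\sigma'(s\tau_i)\tag{4}$$
are linearly independent. Restricting a linear relation to the lines $w=s\omega$ gives (a).

For (b), part (a) gives $\hat x=\pm x_1$ after reindexing. Suppose $\sigma(-s\tau_1)=\sum_iA_i\sigma(s\tau_i)$. Comparing infinitely many nonzero Taylor coefficients of one parity gives $A_1=\pm1$ and $A_i=0$ for $i>1$.

For (c), take $w_j=s_j\omega$ with generic $s_1,\dots,s_n$. Then $[\sigma(s_j\tau_i)]$ and $[\sigma'(s_j\tau_i)]$ are invertible. Moreover, no nontrivial combination of (4) has a double zero at every $s_j$. Indeed, two independent analytic functions have a nonzero Wronskian, so each successive generic double zero lowers the dimension by two.

Let $(\dot x_i,\dot\delta_i)_i\in\ker J$, and put
$$\phi(w)=\sum_i\Big[\sigma(\langle w,x_i\rangle)\dot\delta_i+\langle w,\dot x_i\rangle\sigma'(\langle w,x_i\rangle)\delta_i\Big].$$
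The kernel equations are $\phi(w_j)=0$ and $\nabla\langle a,\phi\rangle(w_j)=0$. Thus $s\mapsto\langle a,\phi(s\omega)\rangle$ has a double zero at every $s_j$, which forces $\langle\omega,\dot x_i\rangle=0$. The first equations now read $\sum_i\sigma(s_j\tau_i)\dot\delta_i=0$, so $\dot\delta_i=0$. The second then read $\sum_i\sigma'(s_j\tau_i)\langle a,\delta_i\rangle\dot x_i=0$, so $\dot x_i=0$. ∎

### A.2 Rank of the Observation Map

Define
$$f_M=\min_{S\subseteq E}\big[Mq(S)+n(E\setminus S)\big].$$
Taking $S=\emptyset$ gives $f_M\le M+N$. Equality holds exactly when $M\ge\rho$.

**Lemma 2.** Let $M$ be a positive integer. If $M\ge\rho$, then $d\Psi_M$ is generically injective. If $\mathcal X=\mathbb R^d$, then its generic rank is $Df_M$ for every $M$.

*Proof.* Fix $v_0\in R$. For an example $i$, define $\chi_i\in\mathbb R^{R\setminus\{v_0\}}$ by
$$\chi_i(v)=\mathbf 1\{i\text{ lies above }v\}-\mathbf 1\{i\text{ lies above }v_0\}.$$
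The constant function and the indicators of the subtrees below the edges of $S$ span the functions that are constant on each component left by deleting $S$. Restricting to $R$ shows that the vectors $\chi_i$ of the examples on $S$ have rank $q(S)-1$.

We apply the matroid union theorem of Edmonds and Nash-Williams (Schrijver, 2003, Chapter 42). It states that, among $N$ vectors, the largest union of $M$ disjoint linearly independent subfamilies has size
$$\min_I\big[N-|I|+M\operatorname{rank}(I)\big],$$
where $I$ ranges over all subfamilies. Examples in one batch have equal vectors, so the minimum is attained on a union of batches. Hence there are disjoint independent sets $I_1,\dots,I_M$ of total size $f_M-M$.

Multiply all errors by $\kappa\ne0$, and replace the outputs by $\Phi_{v_0}$ and $(\Phi_v-\Phi_{v_0})/\kappa$. These changes preserve the maximal rank. By (3), the new map extends analytically to $\kappa=0$, where it equals
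$$\Big((u_j)_j,\ \ \sum_i\gamma_i\,\chi_i\otimes\big(V(u_j,z_i)\big)_j\Big).\tag{5}$$
Choose $M$ examples with separated inputs and nonzero errors, and choose $M$ neurons as in Lemma 1(c). Set $z_i$ equal to the $l$-th of these examples for all $i\in I_l$. The derivative of the second component of (5) with respect to these $z_i$ is
$$(\dot z_i)\mapsto\sum_{l=1}^M\sum_{i\in I_l}\gamma_i\,\chi_i\otimes J_l\dot z_i,$$
where $J_l$ is the $l$-th block column of $J$. This map is injective, because $J$ is invertible and each $I_l$ is independent. The resulting rank bound persists for small $\kappa\ne0$. If $M\ge\rho$, the sets $I_l$ contain every example, which proves the first claim. If $\mathcal X=\mathbb R^d$, the rank is at least $Df_M$.

For the upper bound, choose a minimizing $S$ that is a union of runs. This is possible because all examples of a run have the same $\chi_i$. The released weights are then an analytic function of the examples outside $S$ and of the top checkpoints of the $q(S)$ components that meet $R$. These comprise $Df_M$ variables. ∎

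### A.3 The Memory Recursion

Let $f_M^+$ be the value of $f_M$ when the root is added to $R$.

**Lemma 3.** For real $M>0$, we have $f_M^+-f_M=M-\mu_M(o)$. If $\mu_M(o)=M$ and $\mu_M(v)\ge n_v$ for every $v\ne o$, then $\rho\le M$.

*Proof.* Let $f(v)$ be the minimum defining $f_M$, taken in the subtree rooted at $v$. Let $A(v)$ be the same minimum when the component of $v$ is never charged. Then $f_M=f(o)$ and $f_M^+=M+A(o)$.

We show by induction that $f(v)-A(v)=\mu_M(v)$. Each edge to a child $v'$ is either deleted or kept, so
$$A(v)=\sum_{v'}\min\{f(v'),\,n_{v'}+A(v')\}=\sum_{v'}\Big[f(v')-\big(\mu_M(v')-n_{v'}\big)_+\Big].$$
If $v\in R$, then $f(v)=M+A(v)$. If $v\notin R$, then $f(v)=\min\{M+A(v),\sum_{v'}f(v')\}$, because when the component of $v$ avoids $R$ we may delete all edges out of $v$ without increasing the cost. Subtracting gives (2).

Under the additional hypotheses, $A(v)=\sum_{v'}(n_{v'}+A(v'))$ at every vertex. Hence $A(o)=N$ and $f_M=M+N$. ∎

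### A.4 Recognizing the Last Batch

A *fork* is an ordered pair of vertices $(v_0,v_1)$ whose last common ancestor $v_*$ is released or branching. The optimizer restarts at $v_*$, so the paths from $v_*$ to $v_0$ and $v_1$ act on a neuron by maps $F_0$ and $F_1$. A *transfer map* is
$$F(\cdot,H)=F_1\circ F_0^{-1},$$
for any local analytic inverse of $F_0$. It does not depend on the examples off these two paths, which we call *idle*.

Let $B$ be the batch on the edge into $v_1$ if $v_1\neq v_*$, and let $B=\emptyset$ otherwise. We define three kinds of subspaces of the tangent space $T_H\mathcal H$:

- $\mathcal I$ consists of the directions that move only idle examples.
- $\mathcal E_c$, for $c\le k$, consists of those that move only the coordinates $(\delta_{ic})_{i\in B}$.
- $\mathcal K_c$ consists of those $\xi$ for which the $a_c$-coordinate of $\partial_\xi F(\cdot,H)$ vanishes identically.

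**Lemma 4.** For generic $H$ and every transfer map,
$$\mathcal K_c=\mathcal I\oplus\bigoplus_{c'\ne c}\mathcal E_{c'} .$$

*Proof.* The last batch affects $a_c$ only through $\sum_{i\in B}\sigma(\langle w,x_i\rangle)\delta_{ic}$. This gives the inclusion $\supseteq$.

For the converse, consider the partial derivatives of the $a_c$-coordinate of $F$ with respect to the remaining variables of the non-idle examples. These variables are $x_i\in\mathbb R^d$, $\delta_{ic}$, and $\delta_{ic'}$ for $i\notin B$ and $c'\ne c$. It suffices to show that these derivatives are generically linearly independent. At the point $F_0(u,H)$,
$$\det(\partial_uF_0)\,\partial_\xi F=\det(\partial_uF_0)\,\partial_\xi F_1-\partial_uF_1\operatorname{adj}(\partial_uF_0)\,\partial_\xi F_0 .$$
The right side is analytic in $(u,H)$ everywhere. Independence therefore does not depend on the choice of local inverse, and we only need to verify it for one $H$. We may assume that some example is not idle.

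Take small errors, and take the inverse of $F_0$ that is close to the identity on a fixed ball. Choose distinct inputs close to one nonzero point of $\mathcal X$, so that they are separated and pairwise nonorthogonal. Write $(w,a)$ for the neuron at $v_0$, and let $\sigma_i=\sigma(\langle w,x_i\rangle)$ and $\sigma_i'=\sigma'(\langle w,x_i\rangle)$. Sums below range over the non-idle examples.

Let $v(l)$ be the vertex at which example $l$ is evaluated, and let $w^{[l]}$ be the input weight there. By (3),
$$w^{[l]}=w+\sum_i b_{li}\langle a,\delta_i\rangle\sigma_i'x_i+O(|\delta|^2),\qquad b_{li}=\gamma_{v(l)i}-\gamma_{v_0i}.$$
Since (1) acts coordinatewise, the $a_c$-coordinate of $F$ equals
$$a_c+\sum_l b_l\,\delta_{lc}\,\sigma(\langle w^{[l]},x_l\rangle)+O\Big(\sum_l\delta_{lc}^2\Big),\qquad b_l=\gamma_{v_1l}-\gamma_{v_0l}\ne0 .$$
The remainders are analytic, so both expansions may be differentiated. Evaluate at $\delta_l=\kappa\lambda_le_c$. Divide the derivatives in $x_i$ and $\delta_{ic'}$ by $\kappa$, and let $\kappa\to0$. The derivatives in $\delta_{ic}$, $x_i$ and $\delta_{ic'}$ then tend, respectively, to
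$$b_i\sigma_i,\qquad \lambda_ib_i\sigma_i'\,w,\qquad a_{c'}\,\sigma_i'\sum_l\lambda_lb_lb_{li}\langle x_l,x_i\rangle\sigma_l' .\tag{6}$$

Choose $l_*\in B$. If $B$ is empty, choose $l_*$ in the first batch on the path from $v_*$ to $v_0$. In both cases $b_{l_*i}\ne0$ for every non-idle $i\notin B$, because such an example lies above exactly one of $v(l_*)$ and $v_0$.

When $\lambda$ is the indicator of $l_*$, the third family in (6) consists of nonzero multiples of $a_{c'}\sigma_i'\sigma_{l_*}'$. It is independent by Lemma 1(a). It remains independent for a nearby $\lambda$ with no zero entry. For that $\lambda$, the first two families are jointly independent by Lemma 1(a). They do not involve $a$, whereas the third family is linear in $a$. Thus all functions in (6) are independent, and independence persists for small $\kappa\ne0$. ∎

## Appendix B. Proof of the Tree Reconstruction Theorem

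### B.1 Sufficiency

Assume $m\ge\rho+1$, and write $\Psi=\Psi_m$. There are countably many shapes, so we may fix the competing shape. Hats mark its quantities.

**Step 1: Competitors come in analytic families.** Let $p$ be the dimension of the true parameter space. The competing space has dimension at most $p$. Let $Z$ be the set of competing parameters at which $d\hat\Psi$ has rank less than $p$. By the area formula, $\hat\Psi(Z)$ has zero $p$-dimensional Hausdorff measure.

By Lemma 2, a generic set of true parameters is covered by countably many open sets on which $\Psi$ is a bi-Lipschitz analytic embedding. Therefore almost no true parameter has a competitor in $Z$. This excludes $\hat N<N$.

The complement of $Z$ is also covered by countably many open sets on which $\hat\Psi$ is an embedding. Two $p$-dimensional analytic submanifolds coincide near almost every point of their intersection. Indeed, the local equations of one either vanish identically on a connected piece of the other, or vanish there only on a null set.

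Consequently, for almost every $(\theta,H)$ and every competitor $(\hat\theta,\hat H)$, the derivative $d\hat\Psi$ is injective at the competitor, and there is a local analytic diffeomorphism $G$ with
$$G(\theta,H)=(\hat\theta,\hat H),\qquad \Psi=\hat\Psi\circ G .$$
By Lemma 2, we may also assume that $d\Psi_{m-1}$ is injective for each choice of $m-1$ neurons, throughout the domain of $G$.

**Step 2: The spare neuron separates the variables.** Consider the vectors in the common image of $d\Psi$ and $d\hat\Psi$ that are supported on the coordinates of neuron $j$. By injectivity for the other $m-1$ neurons, these are exactly the images of the $u_j$-directions. They form a space of dimension $D$.

This space contains the images of the $\hat u_j$-directions, which also have dimension $D$. Hence $dG$ maps the $u_j$-directions onto the $\hat u_j$-directions. On a small product of balls it follows that
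$$\hat H=\Gamma(H),\qquad \hat u_j=G_j(u_j,H),$$
where both $\Gamma$ and $(u,H)\mapsto(G_j(u,H),\Gamma(H))$ are diffeomorphisms onto open sets.

Fix $j$. Call $v$ and $\hat v$ *matched* if
$$\Phi_v(u,H)=\hat\Phi_{\hat v}\big(G_j(u,H),\Gamma(H)\big)$$
throughout this connected domain. Released vertices with the same label are matched.

To prove that two vertices are matched, it suffices to work near points that are generic for both trees, since such points are dense. We may thus assume the following on both sides:

- The inputs are separated, and Lemma 4 holds for every fork.
- Every $\partial_u\Phi_v$ is invertible.
- At every step, all of $a_c$, $x_{i\nu}$, $\sigma(\langle w,x_i\rangle)$ and $\sigma'(\langle w,x_i\rangle)$ are nonzero.
- Each coordinate of each update has nonzero derivative with respect to that coordinate of the current gradient.

The last three conditions require certain analytic functions not to vanish. Setting the errors to zero shows that none of these functions is identically zero.

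**Step 3: The last batches correspond.** Let $(v_0,v_1)$ and $(\hat v_0,\hat v_1)$ be forks with matched endpoints. Use the value $y$ of the neuron at $v_0$ as a coordinate in place of $u$. Then, on an open set,
$$F(y,H)=\hat F(y,\Gamma(H)).$$
Thus $d\Gamma$ maps $\mathcal K_c$ onto $\hat{\mathcal K}_c$ for each $c$. Since $k\ge2$, Lemma 4 gives
$$\bigcap_c\mathcal K_c=\mathcal I,\qquad \bigcap_{c'\ne c}\mathcal K_{c'}=\mathcal I\oplus\mathcal E_c .$$
These spaces are therefore mapped onto their counterparts. Comparing dimensions gives $|B|=|\hat B|$. In particular, $v_1$ is the common ancestor of its fork exactly when $\hat v_1$ is.

Suppose now that $B\ne\emptyset$. Vary only the matrix $\Theta\in\mathbb R^{B\times k}$ of errors in $B$, within a small box. Among the non-idle competing variables, only the corresponding matrix $\hat\Theta$ changes. It changes column by column,
$$\hat\Theta_c=\psi_c(\Theta_c),$$
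where each $\psi_c$ is a local diffeomorphism that does not depend on $y$.

In Steps 4, 5 and 7, we write $u=(w,a)$ and $\hat u=(\hat w,\hat a)$ for the neurons at the *parents* of $v_1$ and $\hat v_1$. Each is a local diffeomorphism as a function of $y$, and neither depends on $\Theta$. Every coordinate $\nu$ satisfies
$$u_\nu+\varphi_\nu\big(g_\nu(\Theta)\big)=\hat u_\nu+\hat\varphi_\nu\big(\hat g_\nu(\hat\Theta)\big).\tag{7}$$
For fixed $y$, the gradients $g_\nu$ and $\hat g_\nu$ are nonzero linear forms. Each of $\varphi_\nu$ and $\hat\varphi_\nu$ has one of the forms
$$g\mapsto\eta g,\qquad g\mapsto\frac{P+\alpha g}{\sqrt{Q+\beta g^2}},$$
with $\eta,\alpha,\beta,Q>0$ and with coefficients that do not depend on $\Theta$.

**Step 4: The correspondence is affine.** Let $\nu$ be a coordinate of $w$. Then
$$g_\nu=\sum_ca_c\langle r,\Theta_c\rangle,\qquad r_i=\sigma'(\langle w,x_i\rangle)\,x_{i\nu}.$$
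Inverting $\hat\varphi_\nu$ locally in (7) gives an analytic function $T$ of one variable, depending on $y$, such that
$$\sum_c\hat a_c\langle\hat r,\psi_c(\Theta_c)\rangle=T\Big(\sum_ca_c\langle r,\Theta_c\rangle\Big).$$
Differentiating in $\Theta_1$ and $\Theta_2$ yields $0=T''a_1a_2\,rr^\top$. Thus $T$ is affine, and so is each $\langle\hat r,\psi_c\rangle$. As $y$ varies, the vectors $\hat r$ span $\mathbb R^{\hat B}$ by Lemma 1(a). Hence $\psi=(\psi_c)_c$ is an invertible affine map. By analyticity, (7) holds with $\hat\Theta=\psi(\Theta)$ for *all* $\Theta\in\mathbb R^{B\times k}$.

**Step 5: The parents are matched.** Put $\Theta=s\Theta_*$, with $\Theta_*$ chosen so that every $g_\nu$ and every $\hat g_\nu$ is nonconstant in $s$. Along this line an SGD update is unbounded and an Adam update is bounded. The two last steps therefore use the same kind of rule.

*Case 1: Adam.* As $s\to\pm\infty$, the left side of (7) has the two limits $u_\nu+\alpha/\sqrt\beta$ and $u_\nu-\alpha/\sqrt\beta$, in some order. Their average is $u_\nu$. The same average on the right side is $\hat u_\nu$. Thus $u=\hat u$.

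*Case 2: SGD.* Setting $\hat\Theta=0$ in (7) gives
$$\hat u=u+\sum_{i\in B}V\big(u,(x_i,\zeta_i)\big),\tag{8}$$
where the $\zeta_i$ are the rows of $\eta\,\psi^{-1}(0)$. Differentiating the $a_1$-coordinate of (7) in $\hat\Theta_1$ gives constants $C_{li}$ with
$$\sigma(\langle\hat w,\hat x_l\rangle)=\sum_{i\in B}C_{li}\,\sigma(\langle w,x_i\rangle),\qquad l\in\hat B.\tag{9}$$
After substituting (8), this is an analytic identity in $u$, so it holds on all of $\mathbb R^D$.

At $a=0$ we have $\hat w=w$. Lemma 1(b) then shows that each $\hat x_l$ equals some $\pm x_i$. This pairing is a bijection, since both batches are separated and have the same size. For general $a$, (8) gives
$$\langle\hat w,\hat x_l\rangle=\langle w,\hat x_l\rangle+\Big\langle a,\ \sum_{i\in B}\sigma'(\langle w,x_i\rangle)\langle x_i,\hat x_l\rangle\,\zeta_i\Big\rangle .$$
The right side of (9) does not depend on $a$, and $\sigma$ is nonconstant. The sum in the last display must therefore vanish for all $w$. By Lemma 1(a), $\langle x_i,\hat x_l\rangle\zeta_i=0$ for all $i$ and $l$. Choosing $\hat x_l=\pm x_i$ gives $\zeta_i=0$. Thus $u=\hat u$.

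**Step 6: The trees coincide.** Take two released vertices $v_0$ and $v$, and walk upward from $v$ in both trees. By Steps 3–5, the two walks visit matched vertices, cross batches of equal size, and reach the last common ancestor with $v_0$ at the same time.

Every edge of either tree lies on such a walk, because each root is the last common ancestor of the released vertices. Hence every vertex of either tree is matched.

Distinct vertices of one tree have distinct maps $\Phi_v$ by (3), so the matching is a bijection. It preserves parents and labels, and is therefore an isomorphism of labelled rooted trees. Such an isomorphism is determined by the labels, so it is the same for every neuron $j$. All checkpoints agree.

**Step 7: The examples coincide.** Suppose the optimizer settings also agree. Work at a generic point of the domain, and proceed downward from the root. If the earlier examples agree up to the stated symmetries, then $\varphi_\nu=\hat\varphi_\nu$ in (7).

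For SGD this gives $g_\nu=\hat g_\nu$. For Adam, $\hat g_\nu$ is affine in $\Theta$ and is locally a function of $g_\nu$. Hence $\hat g_\nu=\lambda g_\nu+\tau$, and $\varphi_\nu(g)=\varphi_\nu(\lambda g+\tau)$ for all $g$. The rational function $\varphi_\nu^2$ has exactly the poles $\pm\mathrm i\sqrt{Q/\beta}$, so $\tau=0$ and $\lambda=\pm1$. The limit as $g\to+\infty$ gives $\lambda=1$.

In both cases,
$$\sum_{l\in\hat B}\sigma(\langle w,\hat x_l\rangle)\hat\delta_l=\sum_{i\in B}\sigma(\langle w,x_i\rangle)\delta_i$$
for all $w$ and $\Theta$. Differentiating in $\hat\Theta$ and applying Lemma 1(b) identifies the inputs, and Lemma 1(a) then identifies the errors, both up to order and the sign symmetry. Equality up to finitely many symmetries is a closed condition, so it holds on the whole domain. This proves part 1.

### B.2 Necessity

Let $m<\rho$ and $\mathcal X=\mathbb R^d$. By Lemma 2, $d\Psi_m$ has constant rank $Df_m<D(m+N)$ near a generic point. The constant rank theorem shows that the fiber through this point is locally a manifold of positive dimension. This completes the proof of Theorem 1. ∎

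## Appendix C. Proof of the Root Reconstruction Theorem

**Part 1.** We may assume that $o$ is hidden. Put $M=m-1$. Starting at $o$, follow only edges into vertices $v$ with $\mu_M(v)>n_v$, and stop at released vertices.

Every vertex reached has positive memory, so every hidden vertex reached keeps a child. The root keeps at least two children, since one child contributes less than $M$ to (2). The resulting subtree is therefore a shape with root $o$.

The discarded children of its hidden vertices contribute zero to (2), so the memories are unchanged. By Lemma 3, its load is at most $m-1$. Now apply Theorem 1(1) to this subtree and to the corresponding subtree of the competitor.

**Part 2.** Apply Lemma 2 to the released sets $R$ and $R\cup\{o\}$. Near a generic point, the maps $\Psi_m$ and $(\Psi_m,\theta)$ have constant ranks $Df_m$ and $Df_m^+$. The projection to $\theta$, restricted to the fiber of $\Psi_m$, thus has constant rank $D(f_m^+-f_m)$. By Lemma 3 this equals $D(m-\mu_m(o))$. The constant rank theorem gives the claim. ∎

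## Appendix D. Special Cases

### D.1 Proof of Corollary 1

Every nonempty $S$ has $q(S)=2$, so $\rho=n_1+n_2$. This gives the first claim.

Let $m=n_1+n_2$, and let $v_0$ be the first leaf. The limit map (5) is then
$$(\theta,H)\mapsto\Big(\theta,\ \big(\textstyle\sum_i\pm\gamma_iV(u_j,z_i)\big)_j\Big).$$
By Lemma 1(c), it is a local diffeomorphism at some point. Now consider the shape in which the first leaf is the root and the second is reached by one SGD step on $m$ examples. After each error is rescaled by a nonzero constant, this shape has the same limit map.

By the inverse function theorem with parameter $\kappa$, the images of the two rescaled maps contain a common ball for all small $\kappa\ne0$. The preimage of this ball gives the required open set. ∎

### D.2 Proof of Corollary 2

Put $M=nb/(b-1)$. Deleting the $b$ runs out of the root shows that $\rho\ge M$.

Since $b(M-n)=M$, recursion (2) gives memory $M$ at every branching vertex. Since $M>n$, it also gives $\mu_M(v)\ge n_v$ along every run. Lemma 3 yields $\rho\le M$.

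For $m<\rho$, one generation changes the memory by $\mu\mapsto\min\{m,\,b(\mu-n)_+\}$. The stated formula follows by induction on $h$, using $b(\rho-n)=\rho$. ∎

### D.3 Proof of Corollary 3

If no $C$ exists, then for one of the shapes there are parameters $(\hat\theta_t,\hat H_t)$ in the compact set with
$$\|\hat\theta_t-\theta\|>t\,\big\|\hat\Psi(\hat\theta_t,\hat H_t)-\Psi(\theta,H)\big\|,\qquad t=1,2,\dots$$
A subsequence converges to an exact competitor, whose root is $\theta$ by Theorem 1. By Step 1 of Appendix B, $d\hat\Psi$ is injective at this competitor. Hence $\hat\Psi$ is bi-Lipschitz nearby, which contradicts the inequality. ∎

### D.4 Proof of Proposition 1

**Setting 1.** Each error is a nonzero constant multiple of the target minus the current prediction. That prediction depends only on the input, the root and earlier examples. The map from the root and data to $(\theta,H)$ is therefore a triangular diffeomorphism.

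**Setting 2.** The pair $(\theta,H)$ is an analytic function of the full root and $\kappa$. We exhibit a root at which it is a submersion for $\kappa=0$, when no weight moves. Let $\ell_i$ be the loss of the $i$-th input, including any batch normalizing factor.

Give the middle block zero output weights. By Lemma 1(c), the input weights of the first block can be chosen so that $(x_i)_i$ is a surjective affine function of its output weights. Use these output weights to place the $x_i$ at separated points with $\nabla\ell_i(x_i)\ne0$. Choose $a$ orthogonal to none of these gradients.

Give the third block, denoted $\phi$, the $N$ neurons $(w_j,\varepsilon a)$, with $w_j$ from Lemma 1(c). Set its other output weights to zero. Then
$$\delta_i=d\phi(x_i)^\top r_i,\qquad r_i=-\nabla\ell_i(\phi(x_i)),$$
and $\langle a,r_i\rangle\ne0$ for small $\varepsilon\neq0$.

Freeze the $r_i$. Since mixed partial derivatives commute, the derivative of $\big(d\phi(x_i)^\top r_i,\ \phi(x_i)\big)_i$ with respect to these $N$ neurons is $J^\top$, evaluated at the examples $(x_i,r_i)$. This matrix is invertible. We can therefore fix every $\phi(x_i)$ to first order, and hence every $r_i$, while moving the $\delta_i$ arbitrarily.

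The derivative of $(\theta,x,\delta)$ with respect to the middle, first and third blocks is thus block triangular, with surjective diagonal blocks. One of its maximal minors at this root is a nonzero analytic function of $\kappa$, and so has countably many zeros. For every other $\kappa$, the map from the full root to $(\theta,H)$ is a submersion almost everywhere. Preimages of null sets are then null, so $(\theta,H)$ has a density. ∎
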